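# The Extension Complexity of the Disjunctive Approximation of a Branch-and-Bound Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of linear formulations of the disjunctive outer approximation that Roland et al. derive from a Branch-and-Bound (BB) tree. For a pure binary program with $n$ variables and a tree with $N$ nodes, the formulation of Balas has $O(Nn)$ inequalities. We show that the number actually needed depends on the objective. Let the objective coefficients lie in $\{1,\dots,W\}$ and sum to at most $2n$, with $W\le n$ and $N\le 2^{n^{1/14}}$. The worst-case number of inequalities is then $n+N\sqrt{nW}$, up to factors polylogarithmic in $nN$. Hence, the formulation of Balas is essentially optimal for $W=n$, whereas the all-ones objective allows a saving of about $\sqrt n$ on large trees, and no more. The same bounds hold for cut-generating linear programs. Finally, for nonnegative integer objectives $c$ and nonnegative dual bounds, $(n+N)\operatorname{poly}(\log n,\log\|c\|_1,1/\varepsilon)$ inequalities suffice if the dual bounds may be weakened by a factor $1-\varepsilon$.

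**Keywords.** Branch-and-bound, disjunctive programming, extended formulations, nonnegative rank, sorting networks.

## 1. Introduction

A run of the Branch-and-Bound (BB) method [12] splits the domain of a binary program into faces of the cube and proves a dual bound on each face. Roland, Sugishita, Forel, Emine, Fukasawa, and Vidal [18] turn these data into a hierarchy of outer approximations of the feasible region. Its strongest member is the disjunctive approximation $O_1$. It is the convex hull of one *atom* per leaf node, namely the face of that node intersected with its dual bound inequality.

The drawback of $O_1$ is its size. Both the formulation of Balas [2] and the associated Cut-Generating Linear Program (CGLP) grow with the product of the number of leaf nodes and the number of variables. This product motivates the weaker, flow-based approximations of [18], where it is also noted that other encodings of the separation problem might be much smaller.

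The structure of $O_1$ makes this plausible. The hyperplanes that cut the atoms are all parallel, and the whole set is determined by the tree, one objective vector, and one number per leaf node. We ask how much of the product can be removed.

### 1.1. Contributions.

We consider pure binary programs with $n$ variables and an integer objective $c\neq0$, and trees with $N$ nodes. The size of a linear system is its number of inequalities.

1. We construct a formulation and a CGLP for $O_1$ of size
$$O\Big(n+\big(\|c\|_1+N\sqrt{\|c\|_1\|c\|_\infty}\big)\log(2\|c\|_1)\Big).$$
For bounded coefficients, this is $O((n+N\sqrt n)\log n)$.

2. We prove a matching lower bound. For large $n$, $1\le W\le n$, and $N\le2^{n^{1/14}}$, we construct an instance with $c\in\{1,\dots,W\}^n$, $\|c\|_1\le2n$, and at most $N$ nodes, for which every formulation and every CGLP has size
$$\Omega\big(n+N\sqrt{nW}/\log^{20}(nN)\big).$$
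For $W=n$, no exact linear encoding improves on that of [18] by more than a polylogarithmic factor in the worst case. This includes trees with far more nodes than variables, for which rectangle covering arguments cannot give the bound.

3. We show that the product is a cost of exactness. Let $c$ and the dual bounds be nonnegative. Some polytope between $O_1$ and the disjunctive approximation with bounds scaled by $1-\varepsilon$ has a formulation of size $(n+N)\operatorname{poly}(\log n,\log\|c\|_1,1/\varepsilon)$.

### 1.2. Relevant literature.

To our knowledge, the $O(Nn)$ formulation was the smallest known for $O_1$ with a general or an all-ones objective, and no lower bound superlinear in $n+N$ was known. Disjunctions with a common constraint matrix have smaller formulations under additional conditions [10]. In particular, if the objective is a separate continuous variable, the atoms are boxes and linear size suffices, as in the decision tree formulation of Biggs and Perakis [4]. Balas and Kazachkov [3] avoid the extended space of the CGLP by listing points and rays for each leaf node.

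The closest lower bound is due to Conforti, Di Summa, and Faenza [5]. They show that a polynomial-size formulation of the convex hull of two suitable polytopes needs a number of additional variables linear in the dimension. We instead count inequalities, for a union of many very simple polytopes. Kwan, Sauermann, and Zhao [11] construct polytopes of dimension $N^{o(1)}$ with $N$ vertices that need $N^{1-o(1)}$ inequalities. Placing such vertices at the leaf nodes cannot force more than one inequality per leaf node, whereas we force almost $n$.

Our lower bound uses the factorization theorem of Yannakakis [20] and a hyperplane separation argument. Comparing a rank-one matrix at several intersection sizes is an idea of Razborov [17] and Rothvoß [19]. Pelleriti and Pokutta use such a comparison for the spanning tree polytope [15], and they use Reed–Solomon codes for exponential lower bounds [16]. We use these codes only as set systems with small intersections, as in [14].

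Our exact formulation combines the sorting network formulation of Goemans [7] with a square-root decomposition of the tree. The approximate one combines rounding in the style of knapsack approximation schemes [9] with path copying [6].

### 1.3. Outline.

Section 2 fixes the notation and describes the valid inequalities of $O_1$. Section 3 presents the exact formulation. Section 4 proves the lower bound and collects both bounds in Theorem 1. Section 5 presents the approximate formulation, and Section 6 lists open questions.

## 2. The Disjunctive Approximation and its Formulations

We first define $O_1$ and recall how formulations relate to nonnegative rank. We then reduce the validity of an inequality to one continuous knapsack problem per leaf node.

### 2.1. Notation and Assumptions

We write $[n]=\{1,\dots,n\}$ and $c(S)=\sum_{i\in S}c_i$. The program minimizes $c^\top x$ over a subset of $\{0,1\}^n$, with $c\in\mathbb Z^n\setminus\{0\}$. Complementing variables does not change the size of formulations, so we assume that $c\ge0$.

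As in [18], a BB tree is a full binary tree with node set $V$ and leaf set $L$. Each internal node branches on a variable that is not yet fixed. Each node $v$ carries a valid dual bound $l_v$, and these bounds do not decrease from parent to child. We denote by $\mathbf 0_v$, $\mathbf 1_v$, and $U_v$ the variables that are fixed to zero, fixed to one, and unfixed at $v$. The atoms and the disjunctive approximation are
$$\mathcal A_v=\{x\in[0,1]^n:\ c^\top x\ge l_v,\ x_i=0\ (i\in\mathbf 0_v),\ x_i=1\ (i\in\mathbf 1_v)\},\qquad O_1=\operatorname{conv}\bigcup_{v\in L}\mathcal A_v .$$
We assume that $O_1\ne\emptyset$, and we remove from $L$ the leaf nodes whose atom is empty.

### 2.2. Formulations and Nonnegative Rank

Let $P\subseteq\mathbb R^n$ be a nonempty polytope. A *formulation* of $P$ is a linear system in $x$ and auxiliary variables whose projection is $P$. The smallest size of a formulation is the *extension complexity* of $P$.

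A *CGLP* for $P$ is a linear system in $(\pi,\pi_0)$ and auxiliary variables with two properties. Every solution gives a valid inequality $\pi^\top x\ge\pi_0$, and every valid inequality is a nonnegative combination of these inequalities and of $0\ge-1$.

A *slack matrix* of $P$ has the entries $f(x)$, where $x$ ranges over finitely many points of $P$ and $f$ over finitely many affine functions that are nonnegative on $P$. The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. The next lemma is standard [13, 20].

**Lemma 1.** *The following statements hold.*

*(i) If $P$ has a formulation or a CGLP of size $R$, then every slack matrix $M$ of $P$ satisfies $\operatorname{rk}_+M\le R+2$.*

*(ii) If a homogeneous system of size $R$ projects onto a cone $\Pi$ of pairs $(\pi,\pi_0)$, then the set $\{x:\pi^\top x\ge\pi_0\text{ for all }(\pi,\pi_0)\in\Pi\}$ has a formulation of size $R$.*

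*Proof. Statement (i).* By Farkas' lemma, an affine function that is nonnegative on the solutions of a feasible system equals, on these solutions, a nonnegative combination of the $R$ slacks and the constant one. For a formulation, we apply this to each function $f$. For a CGLP, we apply it to $(\pi,\pi_0)\mapsto\pi^\top x-\pi_0$ for each point $x$, and we add one term for $0\ge-1$.

*Statement (ii).* By Farkas' lemma, $x$ belongs to the set if and only if the form $\pi^\top x-\pi_0$ is a combination of the constraints with nonnegative multipliers on the $R$ inequalities. This condition is linear in $x$ and the multipliers. ∎

### 2.3. Valid Inequalities for $O_1$

For a price vector $p\in\mathbb R^n_{\ge0}$, a set $U\subseteq[n]$, and $k\ge0$, we define
$$\sigma_U(k)=\min\Big\{\sum_{i\in U}p_ix_i:\ x\in[0,1]^U,\ \sum_{i\in U}c_ix_i\ge k\Big\},$$
with the value $+\infty$ if $k>c(U)$. Let $p[U]$ be the list that contains $c_i$ copies of $p_i/c_i$ for each $i\in U$ with $c_i>0$. By the greedy algorithm, $\sigma_U(k)$ is the sum of the $k$ smallest entries of $p[U]$ for every integer $k\le c(U)$. The function $\sigma_U$ is nondecreasing, convex, and linear between consecutive integers. For disjoint sets $U',U''$ and an integer $k$, we have
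$$\sigma_{U'\cup U''}(k)=\min_{j\in\{0,\dots,k\}}\ \sigma_{U'}(j)+\sigma_{U''}(k-j).\tag{1}$$

For $v\in L$, we set $k_v=\max\{0,\,l_v-c(\mathbf 1_v)\}$ and $\theta_v=k_v-\lfloor k_v\rfloor$. Since $\mathcal A_v\neq\emptyset$, we have $k_v\le c(U_v)$.

**Lemma 2.** *The inequality $\pi^\top x\ge\pi_0$ is valid for $O_1$ if and only if there are $p,q\ge0$ with $\pi=p-q$ and*
$$\pi_0\le\pi(\mathbf 1_v)-q(U_v)+\sigma_{U_v}(k_v),\qquad v\in L.\tag{2}$$

*Proof.* For any such $p$ and $q$, the right-hand side of (2) is a lower bound on $\pi^\top x$ over $\mathcal A_v$. Conversely, let $p$ and $q$ be the positive and negative parts of $\pi$. Take a minimizer for $\sigma_{U_v}(k_v)$ and raise to one every coordinate with $\pi_i<0$. Since $c\ge0$, this gives a point of $\mathcal A_v$ at which the lower bound is attained. ∎

## 3. A Sorting-based Formulation

This section expresses (2) by a small linear system. We first recall how a linear system sorts a list. We then let nearby leaf nodes share most of the sorting.

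**Lemma 3** (after Goemans [7]). *Let $U\subseteq[n]$ with $c(U)\geq1$. There is a homogeneous system of size $O(c(U)\log(2c(U)))$ in $p$, in variables $s_U(0),\dots,s_U(c(U))$, and in auxiliary variables, with the following properties for every $p\ge0$. Every solution satisfies $s_U(k)\le\sigma_U(k)$ for all $k$, and some solution attains equality for all $k$.*

*Proof.* A list of length $s$ can be sorted by a network of $O(s\log s)$ comparators [1]. We apply such a network to $p[U]$. A comparator with inputs $a,b$ and outputs $a',b'$ is modeled by
$$a'+b'=a+b,\qquad a'\le a,\qquad a'\le b.$$
We require the final outputs to be nondecreasing, and we let $s_U(k)$ be the sum of the first $k$ of them.

At each comparator, $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. The sum of the $k$ smallest entries is a concave symmetric function, so it does not increase along the network. This gives $s_U(k)\le\sigma_U(k)$. Setting $a'=\min\{a,b\}$ at every comparator gives equality. ∎

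If $c(U)=0$, we set $s_U(0)=0$.

**Proposition 1.** *Let $C=\|c\|_1$ and $W=\|c\|_\infty$. The set $O_1$ has a formulation and a CGLP of size*
$$O\big(n+(C+|V|\sqrt{CW})\log(2C)\big).$$

*Proof. Step 1: grouping the leaf nodes.* A depth-first walk around the tree is a sequence of $2|V|-1$ nodes, in which consecutive sets $U_v$ differ in one variable. We cut it into at most $1+2|V|/b$ segments of at most $b=\lceil\sqrt{C/W}\rceil$ nodes. The *core* of a segment is the intersection of its sets $U_v$.

For $v\in L$, let $U_v''$ be the core of the segment containing $v$, and let $U_v'=U_v\setminus U_v''$. Each variable of $U'_v$ is fixed or released by one of the at most $b-1$ moves within the segment. Hence,
$$c(U'_v)\le(b-1)W\le\sqrt{CW}.$$

*Step 2: the system.* We impose $\pi=p-q$ and $p,q\ge0$. We apply Lemma 3 once to each core and once to each set $U'_v$. For $v\in L$ and $k\in\{\lfloor k_v\rfloor,\lceil k_v\rceil\}$, we introduce a variable $s_{v,k}$ with
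$$s_{v,k}\le s_{U'_v}(j)+s_{U''_v}(k-j)$$
for all integers $j$ such that $0\le j\le c(U'_v)$ and $0\le k-j\le c(U''_v)$. Finally, we impose
$$\pi_0\le\pi(\mathbf 1_v)-q(U_v)+(1-\theta_v)\,s_{v,\lfloor k_v\rfloor}+\theta_v\,s_{v,\lceil k_v\rceil},\qquad v\in L.$$
By (1) and Lemma 3, every solution satisfies $s_{v,k}\le\sigma_{U_v}(k)$, and equality can be attained for all $v$ and $k$ at once. By Lemma 2, the system projects onto the cone of valid inequalities of $O_1$.

*Step 3: the size.* The cores contribute $(1+2|V|/b)\cdot O(C\log(2C))$ inequalities, and each leaf node contributes $O(\sqrt{CW}\log(2C))$. This gives the CGLP, and Lemma 1 (ii) gives the formulation. ∎

## 4. A Matching Lower Bound

This section shows that the square-root trade-off of Proposition 1 is unavoidable. We define a tree and exhibit a slack matrix whose rows and columns are divided into blocks. Within a block, a rank-one term can be useful for only a few leaf nodes. Zero entries between blocks prevent a term from being useful in many blocks. We combine these two effects in Proposition 2 and then choose the parameters.

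### 4.1. Definition and Validity of the Tree

Let $K,T,W,d,r$ be positive integers, and let $m=TW$. A *cell* is a pair $(g,a)\in[d]^2$, and $g$ is its *position*. A *word* is a set of $d$ cells with one cell in each position. We fix a family $\mathcal K$ of $K$ words and assume that
$$r\ge2000\ln(KTm)\qquad\text{and}\qquad|u\cap u'|\le\frac d{4r}\quad\text{for all distinct }u,u'\in\mathcal K.\tag{3}$$

A *feature* is a function on $\mathcal K\times[T]$ that maps $(u,t)$ to $t^b$ if $J\subseteq u$ and to zero otherwise. Here $J$ is a set of at most three cells and $b\in\{0,1,2\}$. The *label* $\psi(u,t)\in\{0,1\}^\ell$ lists the binary digits of all features, so that $\ell=O(d^6\log(2T))$. Every linear combination of features is a linear function of the label.

The program has four kinds of variables:

- $(T+d)m$ ordered *chain* variables of cost one;
- for each cell $(g,a)$, a *bundle* $B_{g,a}$, consisting of $T-1$ variables of cost $W$ and one variable of each cost $1,2,4,\dots,2^{\lfloor\log_2W\rfloor}$;
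- $\ell$ *label* variables of cost one;
- at least one *idle* variable, each of cost one.

We denote by $X$ the set of chain and bundle variables. For each cell and each $w\in\{0,\dots,m-1\}$, we fix a subset $B_{g,a}(w)\subseteq B_{g,a}$ of cost $w$.

With each pair $(u,t)\in\mathcal K\times[T]$, we associate a sequence of branching decisions in three stages. Each stage follows a fixed order of the variables.

1. Fix the $d^2$ label variables that indicate which cells belong to $u$.
2. Fix to zero all variables of the bundles $B_{g,a}$ with $(g,a)\notin u$.
3. Fix the remaining label variables according to $\psi(u,t)$.

Two sequences first differ by fixing the same variable to opposite values. This happens in the first stage if their words differ, and in the third stage otherwise. Merging common prefixes and adding the missing children as leaf nodes therefore yields a full binary tree. The second stage is shared by the $T$ pairs with the same word, so that
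$$|V|\le1+2K\big(d^2(T+\log_2W)+T\ell\big).\tag{4}$$

We call the end $v$ of the sequence of $(u,t)$ a *main leaf node*, and we set
$$l_v=\|\psi(u,t)\|_1+D_t,\qquad D_t=(t+d)m-1.$$
Every other leaf node receives as its bound the maximum of $c^\top x$ over its face. In the atom of such a node, all idle variables equal one. Hence, the face of $O_1$ on which the idle variables vanish is generated by the atoms of the main leaf nodes.

These bounds are the linear programming bounds of an actual program. Consider the constraints
$$c^\top x\ge l_v\Big(1-\sum_{i\in\mathbf 0_v}x_i-\sum_{i\in\mathbf 1_v}(1-x_i)\Big),\qquad v\in L.$$
On the face of a leaf node $v$, the constraints of the other leaf nodes are redundant. The relaxation at $v$ is thus $\mathcal A_v$, which contains a binary point and has optimal value $l_v$. We assign to each internal node the optimal value of its relaxation, which gives valid and monotone bounds.

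### 4.2. A Slack Matrix

A *block* is a pair $\beta=(t,w)$ with $t\in[T]$ and $w\in\{0,\dots,m-1\}^d$. We define
$$k(\beta)=(t+d)m-\sum_{g\in[d]}w_g\ \in\{1,\dots,(T+d)m\}.$$

For $u\in\mathcal K$, we define a binary point $x^{u,\beta}$ as follows. Its label is $\psi(u,t)$. It equals one on the first $k(\beta)-1$ chain variables and on the sets $B_{g,a}(w_g)$ with $(g,a)\in u$. Its other coordinates are zero. Its cost on $X$ is $D_t$, so it belongs to the atom of the main leaf node of $(u,t)$.

We also use the polynomial
$$\varphi(j)=1+\tfrac12(j-1)^2(j-2)=\binom j1-\binom j2+3\binom j3,$$
which satisfies $\varphi(0)=0$ and $\varphi(1)=\varphi(2)=1$.

**Lemma 4.** *For every set $y$ of cells and every block $\beta=(t,w)$, there is an affine function $f_{y,\beta}$ that is nonnegative on $O_1$ and has the following properties for all $u\in\mathcal K$.*

*(i) We have $f_{y,\beta}(x^{u,\beta})=\varphi(|u\cap y|)$.*

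*(ii) Suppose that $u\cap y$ is a single cell, with position $g$. Let $\beta'=(t',w')$ be a block such that $w'$ agrees with $w$ outside $g$ and $k(\beta')>k(\beta)$. Then $f_{y,\beta}(x^{u,\beta'})=0$.*

*Proof. Step 1: definition.* Let $S\subseteq X$ consist of the first $k(\beta)$ chain variables and the sets $B_{g,a}(w_g)$ with $(g,a)\notin y$. For a pair $(u,t')$ with main leaf node $v$ and $j=|u\cap y|$, we define
$$\kappa(u,t')=c(S\cap U_v)-D_{t'}=k(\beta)+\sum_{(g,a)\in u\setminus y}w_g-D_{t'},$$
$$h(u,t')=\tfrac12(j-1)(j-2)\big(1-j-(t-t')^2\big).$$
Both are polynomials of degree at most three in the indicators of the cells of $u$, and of degree at most two in $t'$. They are therefore linear combinations of features. Let $\chi$ be a linear function of the label variables that takes the value $\kappa(u,t')-h(u,t')$ at each label $\psi(u,t')$. For a constant $\Theta$, we set
$$f_{y,\beta}(x)=\sum_{i\in X\setminus S}c_ix_i+\chi(x)+\Theta\sum_{i\text{ idle}}x_i.\tag{5}$$

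*Step 2: validity.* Let $x$ be a point of the atom of $(u,t')$ whose idle variables vanish. The variables of $S\setminus U_v$ are zero, so (5) can be rewritten as
$$f_{y,\beta}(x)=\sum_{i\in S\cap U_v}c_i(1-x_i)+\Big(\sum_{i\in X}c_ix_i-D_{t'}\Big)-h(u,t').\tag{6}$$
The first two terms are nonnegative. Since $(j-1)(j-2)\ge0$ for every integer $j$, we have $h\le0$ unless $j=0$ and $t'=t$. In that case, $h=\kappa=1$, so $\chi(x)=0$ and (5) is nonnegative.

Hence, $f_{y,\beta}\ge0$ on the face of $O_1$ where the idle variables vanish. Every vertex outside this face has a positive idle variable, so $f_{y,\beta}\ge0$ on $O_1$ for large $\Theta$.

*Step 3: values.* The second term of (6) vanishes at all points $x^{u,\beta'}$.

In case (i), the only variable of $S\cap U_v$ with value zero is the chain variable of index $k(\beta)$. The value is thus $1-h=\varphi(j)$.

In case (ii), we have $h=0$. The first $k(\beta)\le k(\beta')-1$ chain variables equal one. The set $S$ contains no variable of the unfixed bundle in position $g$. In every other unfixed bundle, $S$ coincides with the support of the point. The first term of (6) therefore vanishes as well. ∎

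### 4.3. The Nonnegative Rank

Let $M$ be the slack matrix with entries $M(u,\beta';y,\beta)=f_{y,\beta}(x^{u,\beta'})$. We use Hoeffding's inequality [8] in the following form. A sum of at most $r$ independent random variables, each confined to an interval of length $\Delta$, exceeds its mean by more than $z>0$ with probability at most $\exp(-2z^2/(r\Delta^2))$.

**Proposition 2.** *Under Assumption (3), we have*
$$\operatorname{rk}_+M\ge\frac{KTm}{32\,rd}.$$

*Proof.* Let $\beta$ be a uniformly random block. Independently of $\beta$, let $y$ contain each cell independently with probability $1/(d+1)$. A set of $s\le d$ cells meets $y$ in exactly $j$ cells with probability
$$\rho_s\binom sj d^{-j},\qquad\text{where }\rho_s=(1+1/d)^{-s}\ge1/e.\tag{7}$$
We set $\delta=1/25$ and define the weights
$$\omega(0)=-1,\qquad\omega(1)=1,\qquad\omega(2)=-\tfrac43,\qquad\omega(j)=0\quad(j\ge3).$$
For a matrix $Z$ of the same shape as $M$, we write $Z_u=Z(u,\beta;y,\beta)$ and $\omega_u=\omega(|u\cap y|)$. We consider the linear functional
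$$\Psi(Z)=\mathbb E\sum_{u\in\mathcal K}(\omega_u-\delta)\,Z_u.$$
We show that $\Psi(M)\ge K/16$, and that $\Psi(Z)\le2rd/(Tm)$ for every nonnegative rank-one matrix $Z\le M$. The proposition then follows by linearity.

*Step 1: the value at $M$.* By Lemma 4 (i) and (7), every word $u$ satisfies
$$\mathbb E[\omega_uM_u]=\rho_d\Big(1-\frac43\cdot\frac{d-1}{2d}\Big)\ge\frac1{3e}.$$
Since $\mathbb E\binom{|u\cap y|}{i}=\binom di(d+1)^{-i}\le1/i!$, we also have $\mathbb E[M_u]\le1+3/6=3/2$. Hence,
$$\Psi(M)\ge K\Big(\frac1{3e}-\frac3{50}\Big)\ge\frac K{16}.$$

*Step 2: batches.* Let $Z(u,\beta';y,\beta)=\xi(u,\beta')\,\zeta(y,\beta)$, with $\xi,\zeta\ge0$ and $Z\le M$. The weight $\omega_u$ is positive only if $|u\cap y|=1$, in which case $M_u=1$. Thus,
$$\omega_uZ_u\le1.\tag{8}$$
For each block $\beta$, we sort the words by nonincreasing $\xi(u,\beta)$. We cut this list into batches $\mathcal K_1,\mathcal K_2,\dots$ of $r$ words, the last of which may be smaller. The batches depend on $\beta$ but not on $y$.

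*Step 3: the first batch.* We call a block $\beta$ *$g$-active* for $y$ if $Z(u,\beta;y,\beta)>0$ for some word $u$ such that $u\cap y$ is a single cell with position $g$.

Fix $y$, $g$, and the entries of $w$ outside $g$. The $Tm$ blocks with these entries have distinct values $k(\beta)$. Suppose that two of them are $g$-active, say $\beta$ and $\beta'$ with $k(\beta)<k(\beta')$, and let $u$ be a word that makes $\beta'$ active. Then $\xi(u,\beta')>0$ and $\zeta(y,\beta)>0$, so that $M(u,\beta';y,\beta)>0$. This contradicts Lemma 4 (ii).

Hence, the random block is $g$-active for some $g$ with probability at most $d/(Tm)$. Outside this event, no term $\omega_uZ_u$ is positive. By (8),
$$\mathbb E\sum_{u\in\mathcal K_1}\omega_uZ_u\le\frac{rd}{Tm}.\tag{9}$$

*Step 4: the other batches.* Fix $\beta$ and a batch $\mathcal K_i$ with $i\ge2$. We call a cell *shared* if it belongs to at least two words of the batch. By (3), each word of the batch has $s\in[3d/4,d]$ cells that are not shared.

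We condition on the intersection of $y$ with the shared cells. The variables $\omega_u$, $u\in\mathcal K_i$, are then independent. By (7), each has a nonpositive conditional mean:

- if $y$ contains no shared cell of $u$, the mean is at most $\rho_s(-1+s/d)\le0$;
- if $y$ contains exactly one, the mean is $\rho_s\big(1-\frac43\cdot\frac sd\big)\le0$;
- if $y$ contains at least two, then $\omega_u\le0$.

Let $\bar\xi$ be the largest value of $\xi(u,\beta)$ on $\mathcal K_i$. Each variable $\omega_u\xi(u,\beta)$ lies in an interval of length $\frac73\bar\xi$. By Hoeffding's inequality, or trivially if $\bar\xi=0$, the bound
$$\sum_{u\in\mathcal K_i}\omega_u\,\xi(u,\beta)\le\delta r\bar\xi\tag{10}$$
fails with probability at most $\exp(-18\delta^2r/49)\le e^{-r/2000}$.

By the ordering of the words, $r\bar\xi\le\sum_{u\in\mathcal K_{i-1}}\xi(u,\beta)$. When (10) holds, multiplying by $\zeta(y,\beta)$ therefore gives
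$$\sum_{u\in\mathcal K_i}\omega_uZ_u\le\delta\sum_{u\in\mathcal K_{i-1}}Z_u.$$
When (10) fails, the left-hand side is at most $|\mathcal K_i|$ by (8). Summing over $i\ge2$, averaging, and using (3), we obtain
$$\mathbb E\sum_{u\notin\mathcal K_1}\omega_uZ_u\le\delta\,\mathbb E\sum_{u\in\mathcal K}Z_u+Ke^{-r/2000}\le\delta\,\mathbb E\sum_{u\in\mathcal K}Z_u+\frac1{Tm}.\tag{11}$$

Inequalities (9) and (11) give $\Psi(Z)\le(rd+1)/(Tm)\le2rd/(Tm)$. ∎

### 4.4. The Worst-Case Size

Propositions 1 and 2 lead to the main result.

**Theorem 1.** *Let $n$ be sufficiently large, and let $W$ and $N$ be integers with $1\le W\le n$ and $1\le N\le2^{n^{1/14}}$. Consider the pure binary programs with $n$ variables, $c\in\{1,\dots,W\}^n$, and $\|c\|_1\le2n$, together with their BB trees with at most $N$ nodes. The largest extension complexity of $O_1$ in this class is*
$$\Omega\Big(n+\frac{N\sqrt{nW}}{\log^{20}(nN)}\Big)\qquad\text{and}\qquad O\big((n+N\sqrt{nW})\log n\big),$$
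*with absolute implied constants. The same bounds hold for the smallest size of a CGLP for $O_1$.*

*Proof.* The upper bound follows from Proposition 1. By Lemma 1 (i), the lower bound only requires slack matrices of large nonnegative rank.

Consider first the all-ones objective and the tree with one node and bound zero. Then $O_1=[0,1]^n$, which has the $n\times n$ identity as a slack matrix. This accounts for the term $n$. We now treat the second term.

*Step 1: parameters.* Let $\Lambda=\lceil\log_2(nN)\rceil=O(n^{1/14})$ and $r=2000\Lambda$. By Bertrand's postulate, there is a prime $d$ with $4r\Lambda\le d\le8r\Lambda$. We set
$$n'=\Big\lfloor\frac n{6d^2}\Big\rfloor,\qquad W'=\min\{W,n'\},\qquad T=\big\lfloor\sqrt{n'/W'}\big\rfloor,\qquad m=TW',$$
and we use the construction of Section 4.1 with $W'$ in place of $W$. For large $n$, we have $n'\ge1$ and $\ell=O(\Lambda^{13})<n/3$. Since $W\le n$, we also have $W'\ge Wn'/n$. It follows that
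$$Tm\le n',\qquad T\le\sqrt{n/W},\qquad m\ge\tfrac12\sqrt{n'W'}\ge\frac{n'}{2n}\sqrt{nW}=\Omega\big(\sqrt{nW}/\Lambda^4\big).\tag{12}$$

*Step 2: the objective.* Each bundle has cost at most $(T+1)W'\le2m$. Hence,
$$c(X)\le(T+d)m+2d^2m\le4d^2Tm\le2n/3.$$
The chain, bundle, and label variables thus have total cost less than $n$. We add idle variables until there are $n$ variables, which gives $\|c\|_1\le2n$.

*Step 3: the tree.* By (4), we have $|V|\le KT\nu$ for some $\nu=O(\Lambda^{13})$ that does not depend on $K$. We set $K=\lfloor N/(T\nu)\rfloor$. If $K=0$, then $N\sqrt{nW}<\nu n$ by (12), and the tree with one node already proves the bound.

Otherwise, let $\mathcal K$ consist of the graphs of $K$ distinct polynomials of degree at most $\Lambda$ over the field with $d$ elements. There are $d^{\Lambda+1}\ge N$ such polynomials. Two of their graphs share at most $\Lambda\le d/(4r)$ cells. Since $KTm\le nN$, Assumption (3) holds. Using $KT\ge N/(2\nu)$, Proposition 2 and (12) give
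$$\operatorname{rk}_+M\ge\frac{Nm}{64\,\nu rd}=\Omega\Big(\frac{N\sqrt{nW}}{\Lambda^{20}}\Big).\qquad∎$$

**Remark 1.** For large trees, rectangle covering and fooling set arguments cannot prove Theorem 1. Let $x$ be a vertex of an atom $\mathcal A_v$, and let $f$ be an affine function that is nonnegative on $O_1$ with $f(x)>0$. Either $f$ is positive on all of $\mathcal A_v$, or it decreases along an edge of $\mathcal A_v$ that leaves $x$. Such an edge has direction $\pm e_i$ or $e_i/c_i-e_j/c_j$. Each leaf node and each direction defines a rectangle of positive slacks. These arguments therefore give at most $|L|+n^2+n$.

## 5. An Approximate Formulation of Nearly Linear Size

This section shows that a small loss in the dual bounds removes the product in Theorem 1. We replace the exact functions $\sigma_U$ by estimates on a geometric grid, and we share these estimates along the tree. We denote by $O_1^\varepsilon$ the disjunctive approximation obtained with the bounds $(1-\varepsilon)l_v$.

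**Theorem 2.** *Consider a pure binary program with a nonzero objective $c\in\mathbb Z^n_{\ge0}$, and a BB tree with nonnegative dual bounds. For every $0<\varepsilon<1$, there is a polytope $P$ with $O_1\subseteq P\subseteq O_1^\varepsilon$ that has a formulation of size*
$$O\big((n+|V|)\,\varepsilon^{-3}\log^4(2n)\log^3(2\|c\|_1)\big).$$

*Proof.* Let $C=\|c\|_1$, $H=\lceil\log_2n\rceil$, and $\lambda=1+\varepsilon/(H+1)$, so that $\lambda^{-(H+1)}\ge1-\varepsilon$. Let the grid $\Gamma$ consist of zero and the powers $1,\lambda,\lambda^2,\dots$ that do not exceed $C$. Then $|\Gamma|=O(\varepsilon^{-1}\log(2n)\log(2C))$. For an integer $k\in[0,C]$, let $\langle k\rangle$ be the largest grid point not exceeding $k$. It satisfies $\lambda\langle k\rangle\ge k$.

*Step 1: the recursion.* A *piece of height $h$* is a set $U_v\cap I$, where $v\in V$ and $I\subseteq[2^H]$ is a dyadic interval of length $2^h$. We regard $I$ as part of the piece. Passing from a node to a child changes one piece of each height, so there are $O(n+|V|(H+1))$ pieces.

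For a piece $U$ of height zero and $\gamma\in\Gamma$, we set $\tau_U(\gamma)=\sigma_U(\lceil\gamma\rceil)$. This is a linear function of $p$, or $+\infty$. A piece $U$ of positive height splits into two pieces $U',U''$ along the halves of its interval, and we set
$$\tau_U(\gamma)=\min\big\{\tau_{U'}(\gamma')+\tau_{U''}(\gamma''):\ \gamma',\gamma''\in\Gamma,\ \lambda(\gamma'+\gamma'')\ge\gamma\big\}.\tag{13}$$

*Step 2: the accuracy.* We show by induction on the height $h$ that
$$\sigma_U(\lambda^{-h}\gamma)\le\tau_U(\gamma)\le\sigma_U(\lceil\gamma\rceil).\tag{14}$$
For $h=0$, this follows from the monotonicity of $\sigma_U$. For $h\geq1$, every term of (13) is at least
$$\sigma_U\big(\lambda^{1-h}(\gamma'+\gamma'')\big)\ge\sigma_U(\lambda^{-h}\gamma).$$
For the second inequality of (14), take an optimal split $\lceil\gamma\rceil=k'+k''$ in (1). The pair $(\langle k'\rangle,\langle k''\rangle)$ is feasible in (13), and its value is at most $\sigma_{U'}(k')+\sigma_{U''}(k'')$.

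For $v\in L$, the set $U_v$ is a piece of height $H$. We define
$$\tilde\sigma_v=(1-\theta_v)\,\tau_{U_v}(\langle\lfloor k_v\rfloor\rangle)+\theta_v\,\tau_{U_v}(\langle\lceil k_v\rceil\rangle).$$
The function $\sigma_{U_v}$ is convex, and it is linear between consecutive integers. Together with (14), this gives
$$\sigma_{U_v}\big((1-\varepsilon)k_v\big)\le\tilde\sigma_v\le\sigma_{U_v}(k_v).\tag{15}$$

*Step 3: the formulation.* Let $\Pi$ be the set of pairs $(\pi,\pi_0)$ that satisfy the condition of Lemma 2 with $\tilde\sigma_v$ in place of $\sigma_{U_v}(k_v)$. Whether a value $\tau_U(\gamma)$ is finite does not depend on $p$. We introduce a variable for each finite value, and we replace each minimum in (13) by one upper bound per finite term. This describes $\Pi$ by a homogeneous system with $O(|\Gamma|^3)$ inequalities per piece and $2n+|L|$ further inequalities. Lemma 1 (ii) yields a set $P$ with a formulation of the stated size.

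By (15) and Lemma 2, every pair in $\Pi$ is valid for $O_1$, so that $O_1\subseteq P$. For $O_1^\varepsilon$, the number $k_v$ is replaced by
$$\max\{0,(1-\varepsilon)l_v-c(\mathbf 1_v)\}\le(1-\varepsilon)k_v.$$
By (15) and Lemma 2 again, every valid inequality of $O_1^\varepsilon$ belongs to $\Pi$. Hence, $P\subseteq O_1^\varepsilon$. ∎

## 6. Conclusion

For the pure binary programs and tree sizes of Theorem 1, the worst-case extension complexity of the disjunctive approximation is $n+N\sqrt{nW}$, up to polylogarithmic factors. The product of the tree size and the number of variables is thus unavoidable in general. It can be reduced for objectives with small coefficients, and it disappears under the tolerance of Theorem 2.

The lower bound is asymptotic, and we did not optimize the exponent $20$. It concerns linear encodings of the whole set $O_1$, so it does not bound the time needed to separate one given point. Further questions include semidefinite formulations of $O_1$, and the all-ones objective on trees of polylogarithmic depth, since our tree for $W=1$ has depth about $\sqrt n$.

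## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3 (1983).

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89 (1998).

[3] E. Balas and A. M. Kazachkov. V-polyhedral disjunctive cuts. arXiv:2207.13619.

[4] M. Biggs and G. Perakis. Tight mixed-integer optimization formulations for prescriptive trees. arXiv:2302.14744.

[5] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. arXiv:1711.00891.

[6] J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences* 38 (1989).

[7] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming* 153 (2015).

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963).

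[9] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22 (1975).

[10] R. G. Jeroslow. A simplification for some disjunctive formulations. *European Journal of Operational Research* 36 (1988).

[11] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.

[12] A. H. Land and A. G. Doig. An automatic method of solving discrete programming problems. *Econometrica* 28 (1960).

[13] R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters* 10 (1991).

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49 (1994).

[15] N. Pelleriti and S. Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834.

[16] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

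[17] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106 (1992).

[18] M. Roland, N. Sugishita, A. Forel, Y. Emine, R. Fukasawa, and T. Vidal. A hierarchy of polyhedral outer approximations from branch-and-bound trees. arXiv:2510.11497.

[19] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM* 64 (2017).

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43 (1991).
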